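# On the Optimal Robustness of Stochastic Gradient Langevin Dynamics to Shallow Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) is expected to cross the shallow local minima that sampling error adds to a smooth landscape. We determine how well it does so. Let $F$ be a bounded smooth function on $\mathbb R^d$ whose Hessian has trace at most $D$, and run SGLD on a function $f$ with $\sup|f-F|\le\nu$. We prove that SGLD hits an $\epsilon$-approximate second order stationary point of $F$ within $\exp(O(\nu D/\epsilon^2))\cdot\mathrm{poly}$ iterations. In polynomial time it therefore tolerates an error of order $\epsilon^2/D$, which does not depend on the dimension. The best known tolerances were $\epsilon^2/d^8$ for SGLD and $\epsilon^{3/2}/d$ for any algorithm.

When $d\gtrsim D/\sqrt\epsilon$, no algorithm has a better exponent. In lower dimension, SGLD at a higher temperature followed by a short descent is optimal. Up to polynomial factors, the worst-case query complexity is thus $\exp(\Theta(\nu\min\{D/\epsilon^2,\ d/\epsilon^{3/2}\}))$ for all $\nu\lesssim\epsilon^{3/2}$.

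## 1 Introduction

Gaussian noise is often injected into gradient methods when non-convex models are trained (Neelakantan et al., 2015). A common explanation is that the objective is a rough copy of a smoother function, and that noise carries the iterates over the roughness. For example, an empirical risk can have many shallow local minima that the population risk does not have. In this paper we seek an approximate local minimum of a smooth function $F$, given access only to a function $f$ with
$$\sup_{x\in\mathbb R^d}|f(x)-F(x)|\le\nu. \tag{1.1}$$
SGLD at temperature $T$ performs the update
$$X_{n+1}=X_n-\eta_{n+1}\big(\nabla f(X_n)+\xi_{n+1}\big)+\sqrt{2T\eta_{n+1}}\,\zeta_{n+1}. \tag{1.2}$$
Here $\xi_{n+1}$ is the gradient noise and $\zeta_{n+1}\sim\mathcal N(0,I_d)$. The update discretizes the Langevin diffusion
$$dY_t=-\nabla f(Y_t)\,dt+\sqrt{2T}\,dW_t. \tag{1.3}$$
Condition (1.1) does not make $\nabla f$ close to $\nabla F$.

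Zhang, Liang and Charikar (2017) proved that a constrained version of SGLD hits an approximate local minimum of $F$ in polynomial time if $\nu$ is small. As computed by Jin et al. (2018), their argument needs $\nu\lesssim\epsilon^2/d^8$.

Chen, Du and Tong (2020) asked for tighter hitting time bounds that exploit the structure of the problem. They used the sum of the positive Hessian eigenvalues as a parameter and observed that it can be far smaller than $d$. However, their analysis covers only $f=F$, and their temperature still decreases polynomially with $d$.

Jin et al. (2018) replaced SGLD by a smoothing method that tolerates $\nu\lesssim\epsilon^{3/2}/d$. They proved that, without further structure, polynomially many queries cannot improve this by more than logarithmic factors. For larger $\nu$ they gave an exponential search.

These works leave two questions. Can structure remove the dimension from the tolerance? And how fast can any algorithm cross minima of a given depth $\nu$? We answer both.

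- **SGLD has a dimension-free tolerance.** At temperature $T\asymp\epsilon^2/D$, it hits a second order stationary point of $F$ in $e^{O(\nu D/\epsilon^2)}\,\mathrm{poly}$ iterations (Theorem 4.4). This holds for every $\nu$, for constant or decreasing step sizes, and for any gradient noise of bounded variance.
- **Its Arrhenius factor $e^{O(\nu/T)}$ is optimal.** In high dimension every algorithm needs $e^{\Omega(\nu D/\epsilon^2)}$ queries (Theorem 5.3).
- **The unstructured problem has exponent $\Theta(\nu d/\epsilon^{3/2})$.** SGLD followed by a short descent attains it (Theorem 5.2). This gives a subexponential algorithm throughout the range $\epsilon^{3/2}/d\ll\nu\ll\epsilon^{3/2}$.

The table omits smoothness constants and polynomial factors.

| Source | Method | Tolerance in polynomial time | Cost for larger $\nu\lesssim\epsilon^{3/2}$ |
|---|---|---|---|
| Zhang et al. (2017) | constrained SGLD | $\epsilon^2/d^8$ | |
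| Jin et al. (2018) | smoothing, or exhaustive search | $\epsilon^{3/2}/d$ | exponential |
| Theorem 4.4 | SGLD | $\epsilon^2/D$ | $e^{O(\nu D/\epsilon^2)}$ |
| Theorem 5.2 | SGLD, then descent | $\epsilon^{3/2}(\log d)/d$ | $e^{O(\nu d/\epsilon^{3/2})}$ |

Replacing $F$ by $f$ changes the Gibbs weight $e^{-F/T}$ by a factor of at most $e^{\nu/T}$. The main task is therefore to find the highest temperature at which saddle points remain unstable. The usual analyses keep the iterates in a ball on which the Hessian is nearly constant. When $T\asymp\epsilon^2/D$ and $d$ is large, the noise leaves that ball long before the instability can act.

We instead read the escape direction from an auxiliary noisy copy of the point. The copy may be very far away. The trace bound nevertheless forces its direction of negative curvature to remain one, on average, at the original point.

### 1.1 Preliminaries and Problem Setup

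We write $\|\cdot\|$ for the Euclidean and operator norms, $\Delta$ for the Laplacian, and $\lambda_1(x)=\lambda_{\min}(\nabla^2F(x))$. The letters $c$ and $C$ denote positive absolute constants. Step sizes are deterministic with $\sum_n\eta_n=\infty$, and $\eta_{o+1:n}=\sum_{i=o+1}^n\eta_i$. The history up to iteration $n$ is $\mathcal F_n$.

**Assumption 1.1.** The function $F$ is $C^2$, and for all $x,x'$,
$$0\le F(x)\le B,\qquad \|\nabla^2F(x)\|\le L,\qquad \|\nabla^2F(x)-\nabla^2F(x')\|\le\rho\|x-x'\|,\qquad \Delta F(x)\le D .$$

These conditions follow from Assumptions 3.1 and 4.1 of Chen et al. (2020). The last one always holds with $D=Ld$.

**Assumption 1.2.** The function $f$ satisfies (1.1), and $\nabla f$ is $\ell$-Lipschitz. The noise satisfies $\mathbb E[\xi_{n+1}|\mathcal F_n]=0$ and $\mathbb E[\|\xi_{n+1}\|^2|\mathcal F_n]\le\sigma^2$. The vector $\zeta_{n+1}$ is independent of $(\mathcal F_n,\xi_{n+1})$.

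The constants $\ell$ and $\sigma$ affect only polynomial factors, and Lemma 5.1 removes the smoothness of $f$ altogether. The assumptions imply
$$\|\nabla F\|\le G:=\sqrt{2LB},\qquad \|\nabla f\|\le G_f:=\sqrt{2\ell(B+2\nu)}.$$

**Definition 1.3.** Let $\epsilon>0$ and $\lambda=\sqrt{\rho\epsilon}$. A point $x$ is a first order stationary point (FOSP) if $\|\nabla F(x)\|\le\epsilon$. It is a second order stationary point (SOSP) if also $\lambda_1(x)\ge-\lambda$. The hitting time of a set $\mathcal R$ is $\tau_{\mathcal R}=\min\{n:X_n\in\mathcal R\}$, and $\tau_{sosp}$ is the hitting time of the set of SOSPs.

The natural unit of depth is $\nu_0=\epsilon^{3/2}/\sqrt\rho$. After increasing constants if necessary, we assume $\lambda\le L\le D$ and $B\ge\nu_0$. We write $\mathrm{poly}$ for a quantity bounded by $CQ^C$, where
$$Q=d+D/\lambda+\ell/\lambda+B/\nu_0+\sigma/\epsilon .$$

**Normalized units.** Measure lengths in units of $\lambda/(20\rho)$, and measure function values and temperature in units of $\nu_0/8000$. This maps SGLD to SGLD with step sizes $\lambda\eta_n/20$. It gives
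$$\rho=1,\qquad \lambda=20,\qquad \epsilon=400,\qquad 20\le L\le D,\qquad G\ge4 .$$
Sections 3, 4.1 and 4.2 and the proofs of Theorems 4.4 and 5.2 use these units.

### 1.2 Organization

Section 2 discusses earlier work. Section 3 reduces hitting times to a functional inequality and proves that inequality for regions of large gradient. Section 4 treats saddle points. Section 5 establishes optimality, Section 6 gives an application, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

Global convergence bounds for SGLD depend on spectral gaps or log-Sobolev constants, which can be exponentially bad in $d$ (Raginsky et al., 2017; Naldi et al., 2026). For local minima with $f=F$, polynomial bounds are given by Chen et al. (2020) for SGLD and by Jin et al. (2021) for perturbed gradient methods. Menz and Schlichting (2014) and Li and Erdogdu (2023) control the Langevin diffusion near saddle points with Lyapunov functions, at temperatures that depend on the dimension. Freund et al. (2022) use a Hessian trace bound to obtain dimension-free rates in convex sampling.

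For convex $F$, optimization under (1.1) was studied by Belloni et al. (2015), Risteski and Li (2016) and Mangoubi and Vishnoi (2018). For non-convex $F$, the closest works are Zhang et al. (2017) and Jin et al. (2018). The idea of passing from $F$ to $f$ through a stable geometric quantity comes from the former. Our lower bound adapts the periodic construction of the latter and tracks its dependence on $\nu$. The principal new results here are the upper bounds that match it.

Our proofs borrow several tools:

- the perturbation argument of Holley and Stroock (1987);
- the path method for functional inequalities (Diaconis and Stroock, 1991);
- time-averaged entropy dissipation (Balasubramanian et al., 2022; Liu et al., 2024);
- conditioning on a Gaussian observation, as in stochastic localization and the proximal sampler (Eldan, 2013; Lee et al., 2021);
- time reversal of diffusions (Haussmann and Pardoux, 1986);
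- the device of absorbing a discretization error gradually (Altschuler and Chewi, 2024).

## 3 Hitting Time to First Order Stationary Points

Applying Itô's formula to $F(Y_t)$ does not help, because $\langle\nabla F,\nabla f\rangle$ can have either sign. We use an integrated condition instead. Let $\pi(dx)=e^{-F(x)/T}dx$ and $\pi_f(dx)=e^{-f(x)/T}dx$. These measures are not normalized, and both are comparable to Lebesgue measure.

**Definition 3.1.** A Borel set $\mathcal B$ is *$(\kappa,\Lambda)$-repelling* if, for all $g\in H^1(\mathbb R^d)$,
$$\int_{\mathcal B}g^2\,d\pi\le\kappa\int g^2\,d\pi+\Lambda\int\|\nabla g\|^2\,d\pi. \tag{3.1}$$

By density, it is enough to check (3.1) for $g\in C_c^\infty$. A finite union of repelling sets is repelling, and the constants add.

### 3.1 Warm Up: A Continuous Time Analysis

Let $\mathcal B$ be $(\kappa,\Lambda)$-repelling with $\kappa\le1/2$. Then (3.1) also gives
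$$\int g^2\,d\pi\le2\int_{\mathcal B^c}g^2\,d\pi+2\Lambda\int\|\nabla g\|^2d\pi .$$
Both inequalities remain true for $\pi_f$ if their right sides are multiplied by
$$K=e^{2\nu/T}.$$

Start (1.3) from $Y_0\sim\mathcal N(x,\eta I)$, and let $p_t$ be the density of $Y_t$. Put $g_t=(p_te^{f/T})^{1/2}$ and $\mathcal D_t=\int\|\nabla g_t\|^2d\pi_f$. The two inequalities become
$$\mathbb P(Y_t\in\mathcal B)\le K\kappa+K\Lambda\mathcal D_t,\qquad \mathbb P(Y_t\notin\mathcal B)\ge\frac1{2K}-\Lambda\mathcal D_t. \tag{3.2}$$

To control $\mathcal D_t$, consider the free energy $\mathcal H(p)=\int p\log p+T^{-1}\int fp$. Since $\nabla f$ is Lipschitz and $Y_0$ is Gaussian, the dissipation identity
$$\mathcal H(p_0)-\mathcal H(p_t)=4T\int_0^t\mathcal D_u\,du$$
holds (Ambrosio et al., 2008, Chapters 10 and 11). Gaussians maximize entropy for a given second moment, so
$$4T\int_0^t\mathcal D_u\,du\le\frac{B+2\nu}{T}+\frac d2\log\frac{3(d\eta+G_f^2t^2+2Tdt)}{d\eta}. \tag{3.3}$$
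The right side grows only logarithmically in $t$. Hence $\mathcal D_u$ is small at most times, and (3.2) shows that the diffusion leaves $\mathcal B$.

### 3.2 Discrete Time SGLD Analysis

The same conclusion holds for SGLD. The proof is in Appendix A.

**Theorem 3.2.** *Let $T,s\in(0,1]$, and let $\mathcal B$ be $(\kappa,\Lambda)$-repelling with $\kappa\le1/2$. Let $\mathcal R$ be a Borel set containing the closed ball of radius $s$ around each point of $\mathcal B^c$. There are numbers*
$$t_*+2\le M\le C\big(KQ(1+\Lambda)/(sT)\big)^C$$
*such that the following hold whenever $\eta_n\le1/M$ for all $n>o$.*

*(a) Draw $u$ uniformly from $[1,1+t_*]$, independently of the run, and let $J=\min\{n:\eta_{o+1:n}\ge u\}$. Then*
$$\mathbb P(X_J\in\mathcal R\mid\mathcal F_o)\ge\max\{1/(4K),\ 0.97-K\kappa\}.$$

*(b) If $\delta\in(0,1)$ and $\eta_{o+1:N}\ge M\log(e/\delta)$, then $\mathbb P(\tau_{\mathcal R}>N)\le\delta$.*

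It remains to show that non-stationary points form a repelling set. We do so by moving them along paths on which the gain in energy exceeds the loss of volume.

**Lemma 3.3 (Transport).** *Let $V$ be continuous and let $A\subset\mathbb R^d$ be Borel. Let $(\Phi_t)_{0\le t\le1}$ be a $C^1$ family of diffeomorphisms of $\mathbb R^d$ with $\Phi_0=\mathrm{id}$. Define*
$$a_t(x)=V(x)-V(\Phi_t(x))+T\log\det\nabla\Phi_t(x).$$
*Suppose that on $A$ we have $\|\partial_t\Phi_t\|\le R$ and $a_t\ge0$ for all $t$, and $a_1\ge a$. Then for $g\in C_c^\infty$,*
$$\int_Ag^2e^{-V/T}\le2e^{-a/T}\int g^2e^{-V/T}+2R^2\int\|\nabla g\|^2e^{-V/T}.$$

*Proof.* For $x\in A$,
$$g(x)^2\le2g(\Phi_1(x))^2+2R^2\int_0^1\|\nabla g(\Phi_t(x))\|^2dt.$$
For any $h\ge0$, a change of variables gives
$$\int_Ah(\Phi_t)e^{-V/T}=\int_Ae^{-a_t/T}h(\Phi_t)e^{-V(\Phi_t)/T}\det\nabla\Phi_t\le e^{-\inf_Aa_t/T}\int he^{-V/T}.$$
Apply this with $h=g^2$ at $t=1$, and with $h=\|\nabla g\|^2$ at every $t$. ∎

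**Lemma 3.4.** *If $TD\le2$, the set $\{\|\nabla F\|\ge4\}$ is $(2e^{-1/(LT)},B)$-repelling.*

*Proof.* Take $V=F$, and let $\Phi_t$ be the flow of $-\nabla F$ at time $t/(2L)$. Along a path that starts in the set, $\|\nabla F\|\ge4e^{-1/2}\ge2$. Liouville's formula gives $\log\det\nabla\Phi_t\ge-Dt/(2L)$. Therefore $a_t\ge(4-TD)t/(2L)\ge t/L$. We may take $R=G/(2L)$, for which $2R^2=B/L\le B$. ∎

Take $s=1/L$ and $T=1/(100D)$. Lemma 3.4 and Theorem 3.2 then show that SGLD hits an FOSP in $e^{O(\nu D)}\,\mathrm{poly}$ iterations.

## 4 Hitting Time to Second Order Stationary Points

### 4.1 Warm Up: Escaping along a Guessed Direction

Let $v(x)$ be a Borel choice of unit eigenvector of $\nabla^2F(x)$ for $\lambda_1(x)$. The natural escape map is $x\mapsto x\pm tv(x)$, but we have no useful control of its Jacobian. We therefore draw an auxiliary point $z\sim\mathcal N(x,TI)$ and move along $v(z)$. For fixed $z$ this map is a translation, and conditioning on $z$ adds only one unit of curvature. The point $z$ appears only in the analysis.

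Let $w(x)$ be the probability that the guess is good:
$$w(x)=\mathbb P_{z\sim\mathcal N(x,TI)}\big(v(z)^\top\nabla^2F(x)\,v(z)\le-3\big).$$

**Lemma 4.1.** *For every $T>0$ and $g\in H^1$,*
$$\int wg^2\,d\pi\le4e^{-1/(2T)}\int g^2\,d\pi+4\int\|\nabla g\|^2\,d\pi .$$

*Proof.* Let $g\in C_c^\infty$. Fix $z$, and put $v=v(z)$ and
$$V_z(x)=F(x)+\tfrac12\|x-z\|^2.$$
Let $A_\pm$ be the set of $x$ with $v^\top\nabla^2F(x)v\le-3$ and $\pm\langle\nabla V_z(x),v\rangle\le0$.

For $x\in A_\pm$, the function $t\mapsto V_z(x\pm tv)$ has nonpositive derivative at $0$. On $[0,1]$ its second derivative is at most $-3+1+1=-1$. Lemma 3.3 therefore applies to $\Phi_t(x)=x\pm tv$, with $a_t\ge t^2/2$ and $R=1$. Add the two resulting inequalities, multiply by $(2\pi T)^{-d/2}$, and integrate over $z$. ∎

Suppose for a moment that $Td\le1/2$. Then $\|z-x\|\le1$ with probability at least $1/2$. On this event,
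$$v(z)^\top\nabla^2F(x)v(z)\le\lambda_1(z)+1\le\lambda_1(x)+2.$$
Thus $w(x)\ge1/2$ whenever $\lambda_1(x)\le-5$, and
$$Td\le\tfrac12\quad\Longrightarrow\quad\{\lambda_1\le-5\}\text{ is }(8e^{-1/(2T)},8)\text{-repelling}. \tag{4.1}$$

### 4.2 Escaping Saddle Points at a Dimension-Free Temperature

When $T\asymp1/D$, the distance $\|z-x\|\approx\sqrt{d/D}$ is unbounded. The Lipschitz condition then says nothing about $v(z)$. The next lemma shows that the guess is still good on average, provided the law of $x$ is regular enough.

**Lemma 4.2 (Negative curvature survives the noise).** *Let $TD\le1/100$, and let $\mu\in W^{1,1}(\mathbb R^d)$ be a probability density. Suppose $T\nabla\log\mu=b+e$, where*
$$\|b\|_{L^4(\mu)}\le\tfrac12,\qquad\|e\|_{L^2(\mu)}\le\tfrac1{2G},\qquad\|\nabla F\|_{L^4(\mu)}\le\tfrac12 .$$
*If $x\sim\mu$ and $z\mid x\sim\mathcal N(x,TI)$, then*
$$\mathbb E\big[v(z)^\top\nabla^2F(x)\,v(z)\big]\le\mathbb E\lambda_1(x)+\tfrac1{16}\|\lambda_1\|_{L^2(\mu)}+3 .$$

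The proof follows the second difference $F(\cdot+v)+F(\cdot-v)-2F(\cdot)$ along the Brownian path from $z$ back to $x$. The trace bound limits how much the noise can raise the first two terms. The regularity of $\mu$ controls the third term and the drift of the reversed path.

Applying Lemma 4.2 to a tilted version of $g^2\pi$ gives the main estimate.

**Lemma 4.3 (Escaping saddle points).** *If $TD\le1/100$, the set $\{\lambda_1\le-10\}$ is $\big(e^{-1/(20T)},\,4L(L+G^6)\big)$-repelling.*

Neither the temperature nor the constants involve $d$. Both lemmas are proved in Appendix B.

### 4.3 Hitting Time of SOSP

We now return to the original units.

**Theorem 4.4.** *Let Assumptions 1.1 and 1.2 hold, and set $T=c_0\epsilon^2/D$ for a suitable absolute constant $c_0$. There is a number*
$$M\le\exp(C\nu D/\epsilon^2)\cdot\mathrm{poly},$$
*depending only on the parameters, such that the following hold for every starting point whenever $\lambda\eta_n\le1/M$ for all $n>o$.*

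*(a) For every $\delta\in(0,1)$, if $\lambda\eta_{o+1:N}\ge M\log(e/\delta)$, then $\mathbb P(\tau_{sosp}>N)\le\delta$.*

*(b) If $\nu\le c\epsilon^2/L$ and $\lambda\eta_{o+1:N}\ge M$, the random index $J$ of Theorem 3.2 satisfies $J\le N$, and $X_J$ is an SOSP of $F$ with probability at least $0.9$.*

*Proof.* In normalized units take $T=1/(100D)$, so that $K=e^{200\nu D}$. Let
$$\mathcal B=\{\|\nabla F\|\ge4\}\cup\{\lambda_1\le-10\}.$$
By Lemmas 3.4 and 4.3, $\mathcal B$ is $(\kappa,\mathrm{poly})$-repelling. Since $20\le L\le D$, we may take $\kappa=3e^{-1/(LT)}\le3e^{-100}$.

A point within distance $s=1/L$ of a point of $\mathcal B^c$ has $\|\nabla F\|\le5$ and $\lambda_1\ge-11$, so it is an SOSP. Part (a) follows from Theorem 3.2(b).

If $\nu\le1/(4L)$, then $K\kappa\le3e^{-1/(2LT)}\le3e^{-50}$. Part (b) follows from Theorem 3.2(a). Undoing the normalization changes $M$ by a constant factor. ∎

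With the constant step size $1/(\lambda M)$, part (a) requires $\lceil M^2\log(e/\delta)\rceil$ iterations. For $\eta_n=\eta_0n^{-\alpha}$ with $0<\alpha<1$, take $o=\lfloor N/2\rfloor$. It then suffices that
$$N\ge\max\Big\{2(\lambda\eta_0M)^{1/\alpha},\ \Big(\frac{2M\log(e/\delta)}{\lambda\eta_0}\Big)^{1/(1-\alpha)}\Big\}.$$

## 5 Optimality of SGLD

To compare SGLD with other algorithms, we use the model of Jin et al. (2018). An algorithm queries the values of a measurable function $f_0$ with $\sup|f_0-F|\le\nu$. As in Zhang et al. (2017), a very small amount of smoothing lets SGLD run in this model.

**Lemma 5.1.** *Let $h^2=2T/(Ld)$, $Z\sim\mathcal N(0,I)$ and $f(x)=\mathbb Ef_0(x+hZ)$. Then $f$ and the stochastic gradient $Zf_0(x+hZ)/h$ satisfy Assumption 1.2 with error $\nu+T$, with $\ell=2(B+\nu)/h^2$, and with $\sigma^2=d(B+\nu)^2/h^2$.*

*Proof.* Taylor's formula gives $|\mathbb EF(x+hZ)-F(x)|\le Lh^2d/2=T$. The other claims follow from $|f_0|\le B+\nu$ and the identities
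$$\nabla f(x)=h^{-1}\mathbb E[Zf_0(x+hZ)],\qquad \nabla^2f(x)=h^{-2}\mathbb E[(ZZ^\top-I)f_0(x+hZ)].\qquad∎$$

The extra error multiplies $K$ by $e^2$. Theorem 4.4 therefore holds in the value model, with one query per iteration. In this model, $\mathrm{poly}$ depends only on $d$, $D/\lambda$ and $B/\nu_0$.

When $d<D/\lambda$, estimate (4.1) allows a higher temperature. The iterates may then have large gradients in directions of high curvature, and a short descent removes them.

**Theorem 5.2.** *Let Assumption 1.1 hold with $D=Ld$, and let $\nu\le c\nu_0$. Run SGLD at temperature $T=c_1\nu_0/d$ for a suitable absolute constant $c_1$, followed by the descent of Appendix C.1. This outputs an SOSP of $F$ with probability at least $0.9$, using $\exp(C\nu d/\nu_0)\cdot\mathrm{poly}$ value queries.*

Define the effective dimension
$$m=\min\{d,\ D/\lambda\}.$$
Since $\lambda\nu_0=\epsilon^2$, the better of our two exponents is $O(m\nu/\nu_0)$. No algorithm improves on it.

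**Theorem 5.3.** *Let $D\ge L\ge C\lambda$, $B\ge Cm\nu_0$ and $0<\nu\le\nu_0$. Consider any randomized algorithm that makes $N$ queries, each returning the value and all derivatives of $f$. There are smooth $F$ and $f$ satisfying Assumption 1.1 and (1.1), with $\nabla f$ being $L$-Lipschitz, such that*
$$\mathbb P(\text{some query is an SOSP of }F)\le2Ne^{-cm\nu/\nu_0}.$$

Both theorems are proved in Appendix C. Together with Theorem 4.4, they give the following.

**Corollary 5.4.** *Let $D\ge L\ge C\lambda$, $B\ge Cm\nu_0$ and $0<\nu\le c\nu_0$. Let $N^*$ be the least number of value queries that suffices, in the worst case, to hit an SOSP with probability $0.9$. Then*
$$\tfrac25\,e^{cm\nu/\nu_0}\le N^*\le e^{Cm\nu/\nu_0}\cdot\mathrm{poly}.$$

In particular, take $D=Ld$ with $L/\lambda$ and $B/\nu_0$ polynomial in $d$. Then polynomially many queries suffice exactly when $\nu=O(\nu_0(\log d)/d)$. This closes the logarithmic gap in Jin et al. (2018).

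## 6 An Application in Empirical Risk Minimization

If $f_0$ is an empirical risk, Theorem 4.4 needs only uniform convergence of function values, and the required accuracy does not depend on $d$. We illustrate this with the zero-one loss, whose empirical risk is piecewise constant.

A sample is a triple $(a,b,y)$ with $a\in\mathbb R^d$, $\|a\|\le1$, $b\in\mathbb R$ and $y\in\{\pm1\}$. The population risk is
$$F(x)=\mathbb P\big(y(b+\langle a,x\rangle)\le0\big).$$

**Proposition 6.1.** *Suppose the conditional density of $b$ given $(a,y)$ is $C^2$, with first and second derivatives bounded by $1$. Let $\epsilon\le1$, and let $f_0$ be the empirical risk of $n\ge Cd/\epsilon^4$ independent samples. Then SGLD outputs an SOSP of $F$ with probability at least $0.8$, using a number of evaluations of $f_0$ that is polynomial in $d$ and $1/\epsilon$.*

*Proof.* We can write $F(x)=\mathbb E\phi_{a,y}(\langle a,x\rangle)$ with $|\phi_{a,y}''|\le1$ and $|\phi_{a,y}'''|\le1$. Hence $\nabla^2F=\mathbb E[\phi_{a,y}''\,aa^\top]$, and Assumption 1.1 holds with $B=L=\rho=D=1$.

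The loss class has VC dimension $O(d)$, so $\mathbb E\sup|f_0-F|\le C\sqrt{d/n}$ (Vershynin, 2018, Section 8.3). By Markov's inequality, $\nu\le c\epsilon^2$ with probability at least $0.9$. Apply Lemma 5.1 and Theorem 4.4(b). ∎

With the same uniform convergence bound, the tolerance of Jin et al. (2018) requires $n\gtrsim d^3/\epsilon^3$. This comparison concerns methods that use the empirical risk as a black box.

## 7 Conclusion and Discussions

The cost of crossing shallow local minima is exponential in their depth times the effective dimension $\min\{d,D/\lambda\}$. Langevin noise attains the optimal exponent up to an absolute constant. In high dimension, unmodified SGLD does so.

Two limitations remain. First, our polynomial factor is large and depends on $d$, so for $\nu=0$ it does not compete with Jin et al. (2021). Second, when $d>D/\lambda$ and $\nu>c\epsilon^2/L$, we show that SGLD visits an SOSP but not which iterate is one. It would also be interesting to treat random errors, for which the uniform norm is likely too pessimistic.

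## Appendix A. Technical Proofs of the Discrete Time Analysis

We use the following form of Girsanov's inequality (Lehec, 2013, Proposition 1). Let $W$ be a Brownian motion in some filtration, and let $\beta$ be progressively measurable. Then the relative entropy of the law of $W+\int_0^\cdot\beta_t\,dt$ with respect to Wiener measure is at most $\frac12\mathbb E\int\|\beta_t\|^2dt$.

**Lemma A.1.** *Let $X_0=x$, let all step sizes be at most $\eta\le1$, and let $Y_0\sim\mathcal N(x,\eta I)$. If $t_n:=\eta_{1:n}\in[1,\bar t]$, then*
$$\mathrm{KL}(X_n\,\|\,Y_{t_n})\le\frac1{2T}\Big[\ell^2\bar t\eta\big(d+2Td+2G_f^2+2\sigma^2\bar t\big)+\eta d+2\sigma^2\sqrt{\eta\bar t}\Big].$$

*Proof.* Using independent Brownian bridges, construct $W$ with $W_{t_k}-W_{t_{k-1}}=\sqrt{\eta_k}\,\zeta_k$. Let $\xi_0\sim\mathcal N(0,\eta I)$ be independent of everything else. Reveal $\xi_0$ at time $0$ and $\xi_k$ at time $t_{k-1}$. Then $W$ is a Brownian motion in the resulting filtration.

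We spread each error over all the remaining time. For $t\in(t_{k-1},t_k]$, let
$$\bar\xi_t=\frac{\xi_0}{t_n}+\sum_{i=1}^k\frac{\eta_i\xi_i}{t_n-t_{i-1}},\qquad dZ_t=-\big(\nabla f(X_{k-1})+\bar\xi_t\big)dt+\sqrt{2T}\,dW_t,$$
with $Z_0=x+\xi_0$. Since $\int_0^{t_n}\bar\xi_t\,dt=\xi_0+\sum_{i\le n}\eta_i\xi_i$, we have $Z_{t_n}=X_n$.

The process $Z$ solves (1.3) with the extra drift $\nabla f(Z_t)-\nabla f(X_{k-1})-\bar\xi_t$. The solution of (1.3) is a measurable function of its initial point and driving path. Girsanov's inequality, applied conditionally on $Z_0$, and data processing give
$$\mathrm{KL}(X_n\|Y_{t_n})\le\frac1{2T}\int_0^{t_n}\Big(\ell^2\,\mathbb E\|Z_t-X_{k-1}\|^2+\mathbb E\|\bar\xi_t\|^2\Big)dt .$$

For deterministic coefficients $c_i(t)\in[-1,1]$,
$$Z_t-X_{k-1}=\Big(1-\frac t{t_n}\Big)\xi_0+\sqrt{2T}(W_t-W_{t_{k-1}})-(t-t_{k-1})\nabla f(X_{k-1})+\sum_{i=1}^kc_i(t)\eta_i\xi_i .$$
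The first two terms are centered and independent of each other and of the rest. The $\xi_i$ are orthogonal in $L^2$. Hence
$$\mathbb E\|Z_t-X_{k-1}\|^2\le\eta\big(d+2Td+2G_f^2+2\sigma^2\bar t\big).$$

Finally, $\eta_i/(t_n-t_{i-1})$ is at most $1$, so it is at most its square root. By orthogonality,
$$\int_0^{t_n}\mathbb E\|\bar\xi_t\|^2dt\le\frac{\eta d}{t_n}+\sigma^2\sum_{i=1}^n\frac{\eta_i^2}{t_n-t_{i-1}}\le\eta d+\sigma^2\sqrt\eta\int_0^{t_n}\frac{dt}{\sqrt{t_n-t}}.$$
The last term is at most $2\sigma^2\sqrt{\eta\bar t}$. ∎

**Proof of Theorem 3.2.** Condition on $\mathcal F_o$ and relabel so that $o=0$. Let $P=KQ(1+\Lambda)/(sT)$, and note that $2\nu/T\le K$. For a value $t_*\ge2$ to be chosen, set $\eta=(Pt_*)^{-C_1}$ and $\bar t=t_*+2$. Suppose that all step sizes are at most $\eta$.

Given $u$, the index $J$ is deterministic and $0\le t_J-u\le\eta$. If the absolute constant $C_1$ is large enough, Lemma A.1 and Pinsker's inequality give
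$$\mathrm{TV}(X_J,Y_{t_J})\le\frac1{100K}.$$
For the same choice, Markov's inequality gives
$$\mathbb P(\|Y_{t_J}-Y_u\|>s)\le\frac{2G_f^2\eta^2+4Td\eta}{s^2}\le\frac1{100K}.$$

By (3.3),
$$K\Lambda\,\mathbb E_u\mathcal D_u\le CP^2\log(Pt_*)/t_*.$$
This is at most $1/100$ for $t_*=C_2P^3$ with a large absolute constant $C_2$. Averaging (3.2) over $u$ then gives
$$\mathbb P(Y_u\notin\mathcal B)\ge\max\{0.49/K,\ 0.99-K\kappa\}.$$
Subtracting the two errors above proves (a).

For (b), take $M=\max\{1/\eta,\,4K(t_*+2)\}$. Divide the run into rounds, ending each round when its step sizes first sum to at least $t_*+1$. By (a), each round visits $\mathcal R$ with conditional probability at least $1/(4K)$. By iteration $N$, at least $\lfloor4K\log(e/\delta)\rfloor\ge4K\log(1/\delta)$ rounds are complete. The probability that all of them fail is at most $\delta$. ∎

## Appendix B. Technical Proofs of the SOSP Hitting Analysis

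### B.1 Proof of Lemma 4.2

Let $x_t=x+W_t$ for $0\le t\le T$, and let $z=x_T$. The density of $x_t$ is $\mu_t=\mu*\gamma_t$, where $\gamma_t$ is the density of $\mathcal N(0,tI)$. Since $\nabla\mu_t=(\nabla\mu)*\gamma_t$,
$$T\nabla\log\mu_t=b_t+e_t,\qquad b_t(x_t)=\mathbb E[b(x)|x_t],\quad e_t(x_t)=\mathbb E[e(x)|x_t].$$
By Jensen's inequality, $\|b_t\|_{L^4(\mu_t)}\le1/2$ and $\|e_t\|_{L^2(\mu_t)}\le1/(2G)$.

**Step 1: the laws of $x$ and $z$ are close.** The curve $\mu_t$ solves the continuity equation with velocity $-\frac12\nabla\log\mu_t$. We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a weakly continuous solution with square integrable velocity is the family of marginals of a random integral curve of that velocity.

Let $\tilde x\sim\mu$ and $\tilde z\sim\mu_T$ be the endpoints of this curve. Integrating the two parts of the velocity separately gives
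$$\tilde z=\tilde x+U+U',\qquad\|U\|_{L^4}\le\tfrac14,\qquad\|U'\|_{L^2}\le\tfrac1{4G}.$$
The function $\lambda_1$ is $1$-Lipschitz, so
$$\mathbb E\lambda_1(z)\le\mathbb E\lambda_1(x)+\tfrac12. \tag{B.1}$$
Taylor's formula gives
$$F(\tilde x)-F(\tilde z)\le\|\nabla F(\tilde x)\|\|U\|+\tfrac12|\lambda_1(\tilde x)|\|U\|^2+\tfrac16\|U\|^3+G\|U'\|.$$
Taking expectations and using Hölder's inequality,
$$\mathbb EF(x)-\mathbb EF(z)\le\tfrac18+\tfrac1{32}\|\lambda_1\|_{L^2(\mu)}+\tfrac1{384}+\tfrac14\le0.38+\tfrac1{32}\|\lambda_1\|_{L^2(\mu)}. \tag{B.2}$$

**Step 2: the second difference along the path.** For a unit vector $v$, let
$$S(y,v)=F(y+v)+F(y-v)-2F(y).$$
Assumption 1.1 with $\rho=1$ gives
$$|S(y,v)-v^\top\nabla^2F(y)v|\le\tfrac13,\qquad\|\nabla_yS\|\le1,\qquad\Delta_yS\le2D-2\Delta F(y). \tag{B.3}$$

Put $\psi(t)=\mathbb ES(x_t,v(z))$. This function is continuous on $[0,T]$. For $0<t<T$, the pair $(x_t,z)$ has density $q_t(y,z)=\mu_t(y)\gamma_{T-t}(z-y)$. The heat equations for the two factors give
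$$\partial_tq_t=\mathrm{div}_y\big(q_t\nabla\log\mu_t\big)-\tfrac12\Delta_yq_t.$$
The function $S$ and its first two derivatives in $y$ are bounded. We may therefore integrate by parts in $y$, which does not involve differentiating $v(z)$. By (B.3),
$$-\psi'(t)=\mathbb E\big\langle\nabla_yS,\nabla\log\mu_t(x_t)\big\rangle+\tfrac12\mathbb E\Delta_yS\le\frac1T+D-\mathbb E\Delta F(x_t).$$
Itô's formula gives $\int_0^T\mathbb E\Delta F(x_t)\,dt=2(\mathbb EF(z)-\mathbb EF(x))$. Integrating over $[0,T]$ and using (B.2),
$$\psi(0)\le\psi(T)+1+0.01+0.76+\tfrac1{16}\|\lambda_1\|_{L^2(\mu)}.$$

By (B.1) and (B.3), $\psi(T)\le\mathbb E\lambda_1(x)+\frac12+\frac13$. By (B.3) again, $\mathbb E[v(z)^\top\nabla^2F(x)v(z)]\le\psi(0)+\frac13$. The numerical constants sum to less than $3$. ∎

### B.2 Proof of Lemma 4.3

Let $g\in C_c^\infty$ with $\int g^2d\pi=1$, and put $\mathcal D=\int\|\nabla g\|^2d\pi$. Fix an integer $j$ with $10\le j\le L$. Define
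$$r(x)=\mathrm{dist}\big(\lambda_1(x),[-j-1,-j]\big),\qquad\beta=\frac1{10T},\qquad Z_j=\int e^{-\beta r}g^2\,d\pi .$$
The function $r$ is $1$-Lipschitz. We claim that
$$Z_j\le4Le^{-\beta}+4(L+G^6)\mathcal D. \tag{B.4}$$
This is immediate unless $Z_j\ge e^{-\beta}$ and $Z_j\ge4G^6\mathcal D$, so assume both. We will apply Lemma 4.2 to the probability density
$$\mu=Z_j^{-1}e^{-\beta r}g^2e^{-F/T}\in W^{1,1}.$$

**Step 1: the hypotheses of Lemma 4.2.** Almost everywhere with respect to $\mu$, we have $T\nabla\log\mu=b+e$, where
$$b=-\nabla F-\tfrac1{10}\nabla r,\qquad e=2T\,\nabla g/g.$$
Since $e^{-\beta r}\le1$,
$$\|e\|^2_{L^2(\mu)}\le4T^2\mathcal D/Z_j\le T^2/G^6.$$
Thus $\|e\|_{L^2(\mu)}\le1/(100G^3)\le1/(2G)$.

The vector field $\Psi=\|\nabla F\|^2\nabla F$ is bounded and has bounded derivative. Because $L\le D$, it satisfies $\mathrm{div}\,\Psi\le3D\|\nabla F\|^2$. Integration by parts gives $\mathbb E_\mu\langle\Psi,b+e\rangle=-T\,\mathbb E_\mu\mathrm{div}\,\Psi$. With $\theta=\|\nabla F\|_{L^4(\mu)}$, this implies
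$$\theta^4\le3TD\theta^2+\tfrac1{10}\theta^3+G^3\|e\|_{L^2(\mu)}\le0.03\,\theta^2+0.1\,\theta^3+0.01.$$
Dividing by $\theta^4$ shows that this fails for $\theta\ge0.4$. Hence $\theta<0.4$ and $\|b\|_{L^4(\mu)}\le1/2$.

**Step 2: the curvature under $\mu$.** For $y\ge0$,
$$\mu(r\ge1+y)\le e^{-\beta(1+y)}/Z_j\le e^{-\beta y}.$$
Since $\beta\ge10$, we get $\|r\|_{L^2(\mu)}\le1+\sqrt2/\beta\le2$. Therefore $\mathbb E_\mu\lambda_1\le-j+2$ and $\|\lambda_1\|_{L^2(\mu)}\le j+3$. Lemma 4.2 now gives
$$\mathbb E\big[v(z)^\top\nabla^2F(x)v(z)\big]\le-j+2+\frac{j+3}{16}+3\le-4.$$
The random variable on the left is always at least $-L$. It exceeds $-3$ outside an event of probability $\mathbb E_\mu w$. So its mean is at least $-3-L\,\mathbb E_\mu w$, and hence $\mathbb E_\mu w\ge1/L$.

**Step 3: conclusion.** By Lemma 4.1,
$$Z_j\le L\int we^{-\beta r}g^2\,d\pi\le L\int wg^2\,d\pi\le4Le^{-1/(2T)}+4L\mathcal D.$$
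This proves (B.4).

The intervals $[-j-1,-j]$ cover $[-L,-10]$, and there are at most $L$ of them. Thus
$$\int_{\{\lambda_1\le-10\}}g^2\,d\pi\le\sum_jZ_j\le4L^2e^{-1/(10T)}+4L(L+G^6)\mathcal D.$$
Finally, $L\le D\le1/(100T)$ gives $4L^2\le1/(800T^2)\le e^{1/(20T)}$. ∎

## Appendix C. Technical Proofs of Optimality

### C.1 Proof of Theorem 5.2

We use normalized units with $T=1/(100d)$. We may assume $T\le\nu\le1/10$, since raising $\nu$ to $T$ changes the bound only by a constant factor. Write $\mathbb B(x,r)$ for the closed ball of radius $r$ around $x$.

**Step 1: SGLD finds a point with no large descent nearby.** Let
$$\mathcal B'=\Big\{x:\ \lambda_1(x)>-5,\ \ \min_{\mathbb B(x,1)}F\le F(x)-40\Big\}.$$
Fix $z$. Let $y$ minimize $F$ on $\mathbb B(z,2)$, and let $V_z$ be as in Lemma 4.1. For $x\in A:=\mathcal B'\cap\mathbb B(z,1)$, we have $\|y-x\|\le3$ and $V_z(y)\le V_z(x)-38$.

On $[0,1]$, the function $\varphi(\theta)=V_z(x+\theta(y-x))$ satisfies $\varphi''\ge(-5-3+1)\cdot9=-63$. Convexity of $\varphi(\theta)+31.5\,\theta^2$ then gives $\varphi(\theta)\le\varphi(0)-6\theta$.

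The map $\Phi_t(x)=x+\frac t2(y-x)$ has Jacobian determinant $(1-t/2)^d\ge e^{-td}$. Lemma 3.3 therefore applies with $a_t\ge3t-Tdt\ge2t$ and $R=3/2$. Integrate over $z$ as in Lemma 4.1, and use $\mathbb P(\|z-x\|\le1)\ge1/2$. This shows that $\mathcal B'$ is $(4e^{-2/T},9)$-repelling.

By (4.1), the set $\mathcal B=\mathcal B'\cup\{\lambda_1\le-5\}$ is $(12e^{-1/(2T)},17)$-repelling. The smoothed function of Lemma 5.1 has error $\nu+T\le1/8$. Hence
$$K\kappa\le12e^{-1/(4T)}\le12e^{-25}.$$
Apply Theorem 3.2(a) with $s=1/G\le1/4$ and constant step size $1/M$. After $e^{O(\nu d)}\,\mathrm{poly}$ queries, with probability at least $0.9$, the iterate $X_J$ is within $1/G$ of a point $x_*$ satisfying
$$\lambda_1(x_*)>-5,\qquad\min_{\mathbb B(x_*,1)}F>F(x_*)-40. \tag{C.1}$$

**Step 2: estimating gradients.** Split the coordinates into at most $2/\nu$ blocks of size at most $k=\lceil\nu d\rceil$. For each block, choose a $\frac12$-net of its unit sphere with at most $5^k$ points. Let $h=\nu^{1/3}$. For each net point $u$,
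$$\Big|\frac{f_0(x+hu)-f_0(x-hu)}{2h}-\langle\nabla F(x),u\rangle\Big|\le\frac\nu h+\frac{h^2}6=\frac76\nu^{2/3}.$$

In each block, choose any vector that satisfies these linear constraints in place of $\nabla F(x)$. It differs from the corresponding block of $\nabla F(x)$ by at most $4\cdot\frac76\nu^{2/3}\le5\nu^{2/3}$. Joining the blocks gives an estimate $\hat g(x)$ with
$$\|\hat g(x)-\nabla F(x)\|\le5\nu^{2/3}\sqrt{2/\nu}\le8.$$
It uses at most $2d\cdot5^k$ queries.

**Step 3: the descent.** Start at $X_J$. While $\|\hat g\|>300$, move a distance $1/(4L)$ in the direction of $-\hat g$, for at most $\lceil L\rceil$ moves. Output the final point.

Each move lowers $F$ by at least $290$ times its length. The total length is at most $1/2$, so on the event of Step 1 the path stays in $\mathbb B(x_*,1)$. If all $\lceil L\rceil$ moves were made, the final value would be at most $F(x_*)+1-290/4$. This contradicts (C.1). The descent therefore stops earlier, at a point with $\|\nabla F\|\le308$ and $\lambda_1\ge-6$. Such a point is an SOSP. ∎

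### C.2 Proof of Theorem 5.3

**The instance.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $k\le d$, let $y=(\sin x_1,\dots,\sin x_k)$ and $q=\|y\|^2$. For a unit vector $u\in\mathbb R^k$ and $0<\theta\le1$, define
$$F_u=1+q-2\chi(4q)\langle u,y\rangle^2,\qquad f_u=F_u+2\chi(4q)\,\chi\big(\langle u,y\rangle^2/\theta^2\big)\langle u,y\rangle^2 .$$
Then $0\le F_u\le k+1$ and $|f_u-F_u|\le4\theta^2$. Also, $f_u=1+q$ outside the closed set
$$\mathcal C_u=\{q\le\tfrac12,\ |\langle u,y\rangle|\ge\theta\}.$$

All derivatives of $x\mapsto y$ have operator norm at most $1$. The second and third derivatives of $q$ are diagonal, and the remaining terms of $F_u$ and $f_u$ vanish for $\|y\|\ge1$. Hence an absolute constant $C_*\ge1$ bounds $\|\nabla^2F_u\|$, $\|\nabla^3F_u\|$ and $\|\nabla^2f_u\|$.

**No stationary point lies outside $\mathcal C_u$.** We show that if $\theta$ is below a small absolute constant, no point outside $\mathcal C_u$ has both $\|\nabla F_u\|\le\frac12$ and $\nabla^2F_u\succeq-\frac12I$. There are three cases.

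- Suppose $q>\frac12$. Then $F_u=1+q$ locally. The Hessian condition forces $\cos^2x_i\ge\frac38$ for all $i\le k$. This gives $\|\nabla q\|^2=4\sum_i\sin^2x_i\cos^2x_i>\frac34$.
- Suppose $\frac14\le q\le\frac12$ and $|\langle u,y\rangle|<\theta$. Then $\|\nabla q\|^2\ge2q\ge\frac12$ and $\|\nabla F_u-\nabla q\|\le C\theta$. So $\|\nabla F_u\|>\frac12$.
- Suppose $q<\frac14$ and $|\langle u,y\rangle|<\theta$. Consider the unit direction with coordinates $u_i\,\mathrm{sign}(\cos x_i)$. In this direction, $\langle u,y\rangle$ has first derivative at least $\sqrt3/2$ and second derivative at most $1$ in absolute value. The second derivative of $F_u$ is therefore at most $2-3+4\theta<-\frac12$.

**The set $\mathcal C_u$ is hard to find.** Draw $u$ uniformly from the unit sphere. We use the spherical cap bound $\mathbb P(|u_1|\ge t)\le2e^{-kt^2/2}$. It gives $\mathbb P(x\in\mathcal C_u)\le2e^{-k\theta^2}$ for each fixed $x$.

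Fix the random seed of the algorithm and run it on $1+q$. Its $N$ queries do not depend on $u$. If none of them lies in $\mathcal C_u$, its run on $f_u$ is identical. Averaging over the seed, we find a vector $u$ for which the run on $f_u$ queries $\mathcal C_u$ with probability at most $2Ne^{-k\theta^2}$.

**Rescaling.** Put $a=2C_*\lambda/\rho$ and $A=2\lambda a^2=8C_*^2\nu_0$. Take
$$F(x)=AF_u(x/a),\qquad f(x)=Af_u(x/a),\qquad k=\min\Big\{d,\Big\lfloor\frac D{2C_*\lambda}\Big\rfloor\Big\},\qquad\theta^2=\frac{c\,\nu}{\nu_0}.$$
Since $D\ge C\lambda$, we have $k\ge1$ and $cm\le k\le m$.

Both Hessians have norm at most $2C_*\lambda\le L$, and $\nabla^2F$ is $\rho$-Lipschitz. Moreover,
$$\Delta F\le2C_*\lambda k\le D,\qquad 0\le F\le A(k+1)\le B,\qquad |f-F|\le4A\theta^2\le\nu.$$
If $x$ is an SOSP of $F$, then at $x/a$ we have $\|\nabla F_u\|\le\epsilon a/A\le\frac12$ and $\nabla^2F_u\succeq-\frac12I$. Hence $x/a\in\mathcal C_u$. Since $k\theta^2\ge cm\nu/\nu_0$, the theorem follows. ∎
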